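# Learning to Mitigate Off-Platform Harm from On-Platform Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that never shows harmful content can still increase its consumption elsewhere by shifting user preferences. The policies designed to prevent this require the off-platform catalog, its harm labels and the user's profile, none of which a platform sees. We show that clicks suffice. We use the multinomial-logit attraction model of Chee et al., with the profile updated by the item actually consumed. We assume bounded profiles, known scalar parameters, and different attraction rates for harmful and non-harmful content. The platform must also be able to show a neutral item and $d$ items spanning the embedding space.

For fixed $d$ and catalogs of any size, $\epsilon^{-2-o(1)}$ rounds with a single user determine the probability of harm to within $\epsilon$ at every profile. If the mean dynamics are contractive, they also determine an $\epsilon$-optimal stationary policy. The exponent 2 cannot be improved even by observing every off-platform selection and its label. With equal attraction rates, no number of clicks suffices in general. Without any contraction assumption, we obtain regret $O(T^{1-\gamma})$, for some $\gamma>0$, against the best click-adaptive policy that knows the catalog.

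## 1 Introduction

Production recommenders remove content that violates their policies and show the top-$k$ items among the rest. This ensures that nothing harmful is recommended, but not that nothing harmful is consumed. Chee, Kalyanaraman, Ernala, Weinsberg, Dean and Ioannidis [1] model a user who may ignore a recommendation and select an item organically, possibly a harmful one off the platform. They prove that top-$k$ recommendations minimize harm when preferences are static. When preferences are attracted to consumed items, a recommender must also account for where it is moving the user.

Doing so appears to need information that a platform lacks. The policies of [1] take as input the profile and label of every item that the user might find anywhere. In a real log, an organic selection appears only as a missing click. Learning with unobserved profiles and the online version of the problem are both left open in [1]. This leads to the question we study: *can a recommender learn to mitigate harm that it never observes?*

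The log contains no harm signal, and the unknown catalog can have arbitrarily many parameters. However, an organic selection moves the user's profile, and later clicks respond to that move. The model of [1] also lets harmful and non-harmful items move the profile at different rates. We show that this difference makes clicks as informative, in the exponent of the sample complexity, as full observation of the user.

Our contributions are as follows. The positive results assume bounded profiles and known scalar parameters, including two distinct attraction rates.

- We express the probability of harm as an explicit function of finitely many moments of the profile's displacement and their first two derivatives. The identity is uniformly well conditioned over all catalogs (Lemma 1).
- Using only a neutral item and one other item, we measure this probability at any fixed profile reached by a sequence of clicks. This takes $\epsilon^{-2-o(1)}$ rounds, independently of the catalog size and the dimension (Thm. 1).
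- Using a neutral item and $d$ spanning items, for fixed $d$, we recover it at all profiles at the same rate (Thm. 2). Under contraction, this yields a near-optimal solution to the optimization problem of [1] (Cor. 1).
- With the same items and no contraction assumption, we achieve polynomially vanishing average regret, although the harm term of the reward is never observed (Thm. 3).
- We show that the exponent 2 is optimal even under full observation, and that the rates must differ (Thm. 4).

We discuss related work in Section 2 and define the model in Section 3. Section 4 presents the learning results and Section 5 the lower bounds. We conclude in Section 6. Proofs are in the appendices.

## 2 Related Work

**Harm Mitigation.** Our model and stationary objective are those of [1], where the catalog and the user are known. Anwar et al. [2] also model off-platform options, and characterize optimal recommendations when the platform knows their distribution. Carroll et al. [3] estimate and penalize preference shifts using a learned user model. We are not aware of an earlier guarantee for learning off-platform harm from clicks.

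**Learning under Preference Dynamics.** Agarwal and Brown [4, 5] prove regret bounds for users whose preferences depend on past selections. Ye et al. [6] study a multinomial-logit model driven by past displays and choices. They prove $\tilde O(\sqrt T)$ regret, up to planning error, under a bound on choice sensitivity. In these works the learner sees every selection that moves the user, as well as the reward. Here it sees neither the organic selections nor the harm. Results for partially observed control, such as [7], assume observed rewards and finitely many latent states.

**Identification.** Separating hidden components by their rates has precedents. Agarwal et al. [8] distinguish utility from impulse by the decay of return rates in a parametric point process. Kitamura and Laage [9] identify mixtures of regressions with non-parallel means and errors independent of the covariate. In our setting, the covariate also tilts the error distribution, through an unknown normalizer. Neither the covariate nor the response is observed.

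**Tools.** The operators in Lemma 1 are of the kind used in Stein's identity [10]. We also use Richardson extrapolation [11], stable extrapolation of entire functions (see [12]), the two-constants theorem [13], and the bounded-distortion argument of Doeblin and Fortet [14].

## 3 Modeling Recommendations with Unobserved Harm

### 3.1 User Selections and Profile Dynamics

The catalog $\Omega$ has $n$ items. Each has a profile $v\in\mathbb R^d$ and a class $j\in\{\mathrm H,\mathrm{NH}\}$, harmful or not. Different items may share a profile. The user has an inherent profile $u_0$ and a current profile $u(t)$. All item profiles, $u_0$ and $u(0)$ lie in the Euclidean ball $\mathcal B$ of radius $R$.

In each round, a candidate set of non-harmful items is drawn i.i.d. from a known distribution. The recommender shows a subset $E$ of at most $k\ge1$ of them. Let $s_v=e^{v^\top u}$ and $s_A=\sum_{v\in A}s_v$, and fix $c>0$. A user at $u$ clicks on $v\in E$ with probability $s_v/(c+s_E)$. Otherwise the user selects $v\in\Omega$ *organically*, with probability $s_v/s_\Omega$. Consuming an item $v$ of class $j$ moves the profile to

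$$u^+=\Psi_j(u,v)=r_ju+\alpha_jv+\beta u_0,\qquad r_j=1-\beta-\alpha_j. \tag{1}$$

Here $\beta\ge0$, $\alpha_j>0$ and $r_j>0$. Profiles remain in $\mathcal B$. The mean-field recursion of [1] is the average of Eq. (1) over the selected item. Our data come from Eq. (1) itself.

Let $\mu_j$ place mass $1/n$ on each item of class $j$, and define

$$Z_j(u)=\int e^{v^\top u}d\mu_j(v),\qquad Z=Z_{\rm H}+Z_{\rm NH},\qquad h=\frac{Z_{\rm H}}Z,\qquad \bar v=\frac{\nabla Z}{Z}.$$

Thus $h(u)$ is the probability that an organic selection at $u$ is harmful, and $\bar v(u)$ is the mean organic item.

### 3.2 Recommendation Objective

A round has reward $\mathbb 1\{\text{click}\}-\lambda\mathbb 1\{\text{harm}\}$, with $\lambda\ge0$. A *stationary policy* $\pi$ assigns to each candidate set a distribution over recommendations. Let $q_v(\pi,u)$ be the probability of a click on $v$, and $q_0(\pi,u)$ the probability of no click. A stationary profile $\bar u(\pi)$ is a fixed point of

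$$F(\pi,u)=\frac{\beta u_0+\alpha_{\rm NH}\sum_vq_vv+q_0\sum_j\alpha_j\nabla Z_j/Z}{\beta+\alpha_{\rm NH}(1-q_0)+q_0\sum_j\alpha_jZ_j/Z}. \tag{2}$$

The problem posed in [1] is

$$\text{Maximize:}\quad f(\pi)=1-q_0(\pi,\bar u(\pi))\,\big(1+\lambda h(\bar u(\pi))\big). \tag{3}$$

It is well defined when each $F(\pi,\cdot)$ is a contraction, and [1] gives a sufficient condition for this.

### 3.3 What the Recommender Observes

The recommender knows the profiles of its own candidates. It observes which recommended item was clicked, if any. It does not know $n$, the off-platform items, their classes, $u_0$ or $u(t)$. We use two assumptions.

- **(A1)** The scalars $R,c,\beta,\alpha_{\rm H},\alpha_{\rm NH}$ are known, and $\alpha_{\rm H}\ne\alpha_{\rm NH}$.
- **(A2)** Every candidate set contains a *neutral* item, with profile $0$, and fixed linearly independent items $w_1,\dots,w_d$. We call these items *probes*.

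The neutral item is filler content. Shown alone, it is clicked with probability $1/(1+c)$ at every profile.

Write $r=r_{\rm NH}$ and $o=\beta u_0/(1-r)$. A click on $w$ maps $u-o$ to $r(u-o)+\alpha_{\rm NH}w$, so repeated neutral clicks drive the profile to $o$. A *word* $\omega=\omega_1\cdots\omega_m$ is a sequence of probes, shown one per round. Clicking on all of them takes a user from $o$ to the *anchor*

$$a_\omega=o+\alpha_{\rm NH}\sum_{i=1}^m r^{m-i}\omega_i\in\mathcal B .$$

Constants denoted by $C$, and those implicit in $O(\cdot)$, depend only on the scalars in (A1) and on the probes. They never depend on $n$, $k$, $u_0$ or the off-platform items.

## 4 Harm-Mitigating Recommendations from Clicks Alone

### 4.1 An Identity for the Probability of Harm

Fix $a\in\mathcal B$ and a unit vector $e$. Draw $v$ organically at the profile $a+te$, and let $\alpha$ be its attraction rate. Its contribution to the displacement along $e$ is

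$$x=\alpha\,e^\top(v-a-te).$$

For a polynomial $g$, let $M_g(t)=\mathbb E[g(x)]$. We write $M_g,\dot M_g,\ddot M_g$ for its value and first two derivatives at $t=0$.

**Lemma 1.** *Assume (A1). There are an integer $J$ and an explicit rational function, depending only on $R,\alpha_{\rm H},\alpha_{\rm NH}$, with the following properties. For every catalog, the function maps $(M_{x^i},\dot M_{x^i},\ddot M_{x^i})_{i\le J}$ to $h(a)$ and $e^\top(\bar v(a)-a)$. Perturbing these inputs by at most $\xi\le1/C$ changes the outputs by at most $C\xi$.*

The proof is in Appendix A. Intuitively, moving the starting profile shifts harmful and non-harmful displacements at different speeds. It also reweights the catalog, which confounds this signal through two unknown derivatives of $Z$. A polynomial approximation to a Gaussian test function isolates those two unknowns, whatever the catalog is.

### 4.2 Measuring Harm with Two Items

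The inputs of Lemma 1 are not observed, since the recommender sees neither end of the displacement. Nevertheless, they can be measured.

**Theorem 1.** *Assume (A1), and that the neutral item and an item $w\neq0$ are always available. Let $\omega$ be a word of length $m$ in items that are always available, and let $\epsilon,\delta\in(0,\frac12)$. From any initial profile, a non-adaptive random sequence of*

$$\epsilon^{-2}\exp\!\big(C(m+\sqrt{\log(1/\epsilon)})\big)\log(1/\delta)$$

*single-item recommendations yields estimates of $h(a_\omega)$, $w^\top\bar v(a_\omega)$ and $w^\top o$ that are within $\epsilon$ with probability $1-\delta$. The constant depends only on the scalars in (A1) and on $\|w\|$, and not on $d$.*

The proof is in Appendix B. A run of $l$ neutral clicks shrinks $u-o$ by the factor $r^l$ and has a known probability. We use such runs to erase the hidden past, to move the anchor slightly, and to separate the moments of the displacement. Waiting for a full reset would cost an additional power of $1/\epsilon$. Instead, we extrapolate from runs of length $O(\sqrt{\log(1/\epsilon)})$.

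### 4.3 Learning the Objective

Prob. (3) involves profiles that clicks alone cannot reach. We recover them by extrapolation. Let $\mathcal D=\{u\in\mathbb C^d:\|u\|_\infty\le R+1\}$.

**Theorem 2.** *Assume (A1) and (A2), and let $\epsilon<1/20$ and $\delta<1/2$. After*

$$\epsilon^{-2}\exp\!\Big(\frac{C\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\log(1/\delta)$$

*rounds, the recommender outputs $\hat u_0\in\mathcal B$ and finitely supported nonnegative measures $\hat\mu_{\rm H},\hat\mu_{\rm NH}$ on $\mathcal B$ of total mass one. With probability $1-\delta$,*

$$\beta\|\hat u_0-u_0\|\le\epsilon\qquad\text{and}\qquad \sup_{\mathcal D}|\hat Z_j-Z_j|\le\epsilon\ \text{ for both classes}.$$

*In particular, $|\hat h-h|\le C\epsilon$ throughout $\mathcal B$. For fixed $d$, the measures are found by a linear program of size polynomial in $1/\epsilon$.*

The *fitted model* has the true candidate sets, inherent profile $\hat u_0$, and organic selections governed by $\hat\mu_j$. Let $\hat f(\pi)$ be its objective at any of its stationary profiles in $\mathcal B$.

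**Corollary 1.** *Suppose in addition that each $F(\pi,\cdot)$ is a contraction on $\mathcal B$ with constant $\kappa<1$. On the event of Thm. 2, for all $\pi$ and $\lambda$,*

$$|\hat f(\pi)-f(\pi)|\le C(1+\lambda)\epsilon/(1-\kappa).$$

*Hence, for fixed $\lambda$ and $\kappa$, an $\epsilon$-optimal solution to Prob. (3) can be learned in $\epsilon^{-2-o(1)}$ rounds.*

Both are proved in Appendix C. The algorithms of [1] can thus be run on the fitted model in place of the true catalog.

### 4.4 Regret against Adaptive Policies

We now drop both contraction and the mean-field objective. A *click policy* chooses each recommendation from the current candidate set and the past candidate sets, recommendations and clicks. Stationary policies are a special case. The *regret* over $T$ rounds compares our expected total reward with that of the best click policy designed with knowledge of the catalog, its classes, $u_0$ and $u(0)$.

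**Theorem 3.** *Assume (A1) and (A2). There are $\gamma>0$, depending only on the scalars in (A1) and the probes, and an algorithm observing only clicks whose regret is at most $C(1+\lambda)T^{1-\gamma}$ for every catalog.*

The proof is in Appendix D. It needs a finer fit than Thm. 2. We obtain it by continuing the click probabilities to complex anchors, where the two classes produce poles at different heights.

## 5 Limits of Learning

**Theorem 4.** *For any $c,\beta,\alpha_{\rm H},\alpha_{\rm NH}$ as in Section 3.1, there is a family of one-dimensional instances satisfying (A2) and the contraction hypothesis on which the following hold for all sufficiently small $\epsilon$.*

1. *Estimating $h$ on $\mathcal B$ to within $\epsilon$, with probability $3/4$, takes $\Omega(\epsilon^{-2})$ rounds. This holds even if the profile and class of every selected item are observed.*
2. *If $\alpha_{\rm H}=\alpha_{\rm NH}$, no number of rounds suffices when only clicks are observed.*

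*If $c=k=\lambda=1$ and $\alpha_{\rm H}\le\alpha_{\rm NH}$, both statements also hold for finding an $\epsilon$-optimal solution to Prob. (3).*

The proof is in Appendix E. For fixed $d$, Thms. 2 and 4 show that tracking the user off the platform improves the worst-case sample complexity by at most a factor $\epsilon^{-o(1)}$.

## 6 Conclusions

The preference dynamics that make a recommender responsible for off-platform harm also make that harm measurable. Under (A1) and (A2), one user's clicks determine it at a nearly parametric rate, whatever the size of the catalog.

Our results concern rates, and we have not tested them experimentally. The constants are large when profiles have large norms or the user's memory is long. We bound the number of interactions, but not the cost of optimizing over policies, and we do not claim that the exponent in Thm. 3 is optimal. The method recognizes harm by its attraction rate, so non-harmful content with the harmful rate would be counted as harmful.

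Several questions remain. Can $\alpha_{\rm H}$ be learned as well? Is the neutral item necessary? What can be learned when the platform's items do not span the embedding space? Finally, the same measurements reveal what a user consumes elsewhere, so their implications for privacy deserve study.

## References

[1] J. Chee, S. Kalyanaraman, S. K. Ernala, U. Weinsberg, S. Dean, S. Ioannidis. Harm mitigation in recommender systems under user preference dynamics. KDD, 2024. arXiv:2406.09882.

[2] M. S. Anwar, P. S. Dhillon, G. Schoenebeck. Recommendation and temptation. arXiv:2412.10595.

[3] M. Carroll, A. Dragan, S. Russell, D. Hadfield-Menell. Estimating and penalizing induced preference shifts in recommender systems. ICML, 2022.

[4] A. Agarwal, W. Brown. Diversified recommendations for agents with adaptive preferences. NeurIPS, 2022.

[5] A. Agarwal, W. Brown. Online recommendations for agents with discounted adaptive preferences. ALT, 2024.

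[6] S. Ye, Y. Wang, J. Wang. Online assortment optimization with exposure and choice effects. arXiv:2612.33434.

[7] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[8] A. Agarwal, N. Usunier, A. Lazaric, M. Nickel. System-2 recommenders: Disentangling utility and engagement in recommendation systems via temporal point-processes. FAccT, 2024.

[9] Y. Kitamura, L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

[10] C. Stein. Estimation of the mean of a multivariate normal distribution. Annals of Statistics, 1981.

[11] L. F. Richardson, J. A. Gaunt. The deferred approach to the limit. Phil. Trans. Royal Society A, 1927.

[12] D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. Inverse Problems, 2019.

[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

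[14] W. Doeblin, R. Fortet. Sur des chaînes à liaisons complètes. Bull. Soc. Math. France, 1937.

## Appendix A. Proof of Lemma 1

Let $p_v$ be the organic probability of $v$ at $a$, let $\alpha_v$ be its rate, and let $y_v=e^\top(v-a)$. For a function $g(\alpha,x)$, define

$$\langle g\rangle_t=\sum_v p_v\,e^{ty_v-t^2/2}\,g\big(\alpha_v,\alpha_v(y_v-t)\big),\qquad G(t)=\langle1\rangle_t .$$

The organic probabilities at $a+te$ are proportional to $p_ve^{ty_v}$. Hence $\langle g\rangle_t=G(t)M_g(t)$ when $g$ depends only on $x$. Differentiating term by term gives

$$\tfrac{d}{dt}\langle g\rangle_t=\langle \mathsf L_\alpha g\rangle_t,\qquad \mathsf L_\alpha g=xg/\alpha-\alpha g',$$

where primes denote derivatives in $x$. Set $\psi=\dot G(0)=e^\top(\bar v(a)-a)$ and $\chi=\ddot G(0)$. Since $G(0)=1$, at $t=0$ we have

$$\mathbb E[\mathsf L_\alpha g]=\dot M_g+\psi M_g,\qquad \mathbb E[\mathsf L_\alpha^2g]=\ddot M_g+2\psi\dot M_g+\chi M_g. \tag{4}$$

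Also $|y_v|\le2R$ and $|x|\le2R$, so these quantities are bounded uniformly over catalogs for each fixed polynomial $g$.

**Two operator identities.** Let $S=\alpha_{\rm H}+\alpha_{\rm NH}$, $p=\alpha_{\rm H}\alpha_{\rm NH}$ and $\Gamma=S/p$. Define the operators

$$\mathsf Bg=g'+\frac{xg}p,\qquad \mathsf Qg=\Gamma xg-Sg',\qquad \mathsf Pg=pg''+(2-S\Gamma)xg'+\Big(1+\frac{x^2}p\Big)g,$$

which do not depend on the class. Let $\alpha$ be either rate and $\tilde\alpha$ the other. Since $1/\alpha=\Gamma-\alpha/p$, we have $\mathsf L_\alpha g=\Gamma xg-\alpha\mathsf Bg$. Moreover, $\mathsf L_\alpha+\mathsf L_{\tilde\alpha}=\mathsf Q$, and

$$\mathsf L_\alpha\mathsf L_{\tilde\alpha}g=pg''-\Big(\frac\alpha{\tilde\alpha}+\frac{\tilde\alpha}\alpha\Big)xg'+\frac{x^2}pg-\frac\alpha{\tilde\alpha}g=\mathsf Pg-\Gamma\alpha g .$$

Thus $\Gamma\alpha g=\mathsf Pg-\mathsf L_\alpha\mathsf Qg+\mathsf L_\alpha^2g$. Taking expectations in both identities and using Eq. (4),

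$$\mathbb E[\alpha\,\mathsf Bg]=\Gamma M_{xg}-\dot M_g-\psi M_g, \tag{5}$$

$$\Gamma\,\mathbb E[\alpha g]=\ddot M_g-\dot M_{\mathsf Qg}+M_{\mathsf Pg}+\psi\,(2\dot M_g-M_{\mathsf Qg})+\chi M_g. \tag{6}$$

**Solving for $\psi$ and $\chi$.** Apply Eq. (6) to $b=\mathsf Bg$ and compare with Eq. (5). Every polynomial $g$ gives the linear equation

$$\psi\,(\Gamma M_g+2\dot M_b-M_{\mathsf Qb})+\chi\,M_b=\Gamma^2M_{xg}-\Gamma\dot M_g-\ddot M_b+\dot M_{\mathsf Qb}-M_{\mathsf Pb}. \tag{7}$$

We use two choices of $g$. The first is

$$g=\sum_{i=0}^N\frac{(-x^2/2p)^i}{i!},\qquad\text{for which}\qquad b=\frac xp\cdot\frac{(-x^2/2p)^N}{N!}.$$

As $N\to\infty$, we have $g\to e^{-x^2/2p}$ and $b,b'\to0$ uniformly on $|x|\le2R$. By Eq. (4), $|\dot M_b|\le C\sup(|b|+|b'|)$. The coefficients of $(\psi,\chi)$ therefore converge to $(\Gamma\,\mathbb Ee^{-x^2/2p},\,0)$, uniformly over catalogs.

The second choice is $g=x$, for which $b=1+x^2/p$. Both coefficients are bounded, and the coefficient of $\chi$ is at least 1.

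Hence, for some $N\ge1$ depending only on $R$ and the rates, the resulting $2\times2$ system has determinant at least $\frac12\Gamma e^{-2R^2/p}$. It determines $\psi$ and $\chi$ from moments of degree at most $J=2N+3$.

**Solving for $h$.** Eq. (6) with $g=1$ reads

$$\Gamma\,\mathbb E[\alpha]=1+\chi+M_{x^2}/p-\Gamma(\dot M_x+\psi M_x),$$

and $h(a)=(\mathbb E[\alpha]-\alpha_{\rm NH})/(\alpha_{\rm H}-\alpha_{\rm NH})$. All inputs are bounded and all denominators are bounded away from zero, which gives the perturbation bound. ∎

## Appendix B. Proof of Thm. 1

Let $\sigma(z)=1/(1+e^{-z})$, and write $[z^i]$ for a Taylor coefficient at $0$. Let $W_\omega(u)$ be the probability that a user starting at $u$ clicks on every letter of $\omega$. Let $\mathbb E_u$ denote expectation over one organic selection at $u$.

We will use the tube $\mathcal T=\{u\in\mathbb C^d:\|\mathrm{Im}\,u\|\le1/R\}$. On it, $\mathrm{Re}\,s_v\ge\frac12|s_v|$, because $\cos1>\frac12$. Hence the ratios $s_v/(c+s_E)$, $c/(c+s_E)$ and $s_v/s_\Omega$ are holomorphic and nonzero on $\mathcal T$. Each is at most twice its value at $\mathrm{Re}\,u$ in modulus.

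**Lemma 2.** *For $L\ge J$ there are weights $A_{l,i}$, with $L\le l\le2L$, $i\le J$ and $|A_{l,i}|\le e^{CL}$, such that $\sum_lA_{l,i}\,g(r^l)=[z^i]g$ for every polynomial $g$ of degree at most $L$.*

*Proof.* Let $A_{l,i}$ be the coefficient of $z^i$ in the Lagrange polynomial

$$\prod_{l'\ne l}\frac{1-zr^{-l'}}{1-r^{l-l'}}.$$

Each denominator has modulus at least $1-r$. The coefficient of $z^i$ in the numerator is at most $2^Lr^{-2LJ}$ in modulus. ∎

For a word $\tau$ in $\{0,w\}$, the value $W_\tau(o+z)$ depends on $z$ only through $y=w^\top z$. Call it $\phi_\tau(y)$. This function is known once $w^\top o$ is known.

**Lemma 3.** *There is a finite set of words such that, for every $o\in\mathcal B$ and $i\le J$, one of them satisfies $|[y^i]\phi_\tau|\ge1/C$.*

*Proof.* Put $y_0=w^\top o-\log c$ and $A=\alpha_{\rm NH}\|w\|^2$. For $\tau=w\,0^l\,w$,

$$\phi_\tau(y)=(1+c)^{-l}\,\sigma(y_0+y)\,\sigma\big(y_0+r^l(A+ry)\big).$$

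Suppose that $[y^i]\phi_\tau=0$ for all $l$. Then the analytic function

$$\zeta\mapsto[y^i]\,\sigma(y_0+y)\,\sigma(y_0+\zeta(A+ry))$$

vanishes at every $\zeta=r^l$, and hence identically. Let $\sigma_q$ be the Taylor coefficients of $\sigma$ at $y_0$. The coefficient of $\zeta^q$ gives

$$\sigma_q\,A^q\sum_{i'\le i}\sigma_{i-i'}\binom q{i'}(r/A)^{i'}=0\qquad\text{for all }q.$$

The sum is a nonzero polynomial in $q$, since $\sigma_0>0$. Also $\sigma_q\ne0$ for infinitely many $q$. This is a contradiction. The lemma follows by continuity, as $y_0$ ranges over a compact interval. ∎

**The experiment.** Let $\tau$ be one of these words or the empty word. A *trial* draws $l_1,l_2,l_3$ uniformly from $\{L,\dots,2L\}$ and shows

$$0^{l_1}\;w\;0^{l_2}\;\omega\;\ast\;0^{l_3}\;\tau .$$

The symbol $\ast$ is one further round with the neutral item. The trial *succeeds* if there is a click in every round except $\ast$, and no click in that round. Trials are run one after another on the same user.

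Let $U$ be the hidden profile at the start of a trial, and define

$$U_1=o+z_1(U-o),\qquad U_2=o+z_2\big(r(U_1-o)+\alpha_{\rm NH}w\big),\qquad U_3=a_\omega+r^m(U_2-o),$$

$$\Phi_U(z_1,z_2,z_3)=W_w(U_1)\,W_\omega(U_2)\,\mathbb E_{U_3}\big[W_\tau(o+z_3(u^+-o))\big].$$

The probability of success is $c(1+c)^{-(l_1+l_2+l_3+1)}\,\Phi_U(r^{l_1},r^{l_2},r^{l_3})$.

On the polydisc $|z_1|,|z_2|,|z_3|\le\rho=\min\{1,1/(5R^2)\}$, all profiles in this expression lie in $\mathcal T$. So $\Phi_U$ is holomorphic there and bounded by $2^{m+|\tau|+2}$. Crucially, $\Phi(z_2,z_3):=\Phi_U(0,z_2,z_3)$ does not depend on $U$.

**Estimating the coefficients of $\Phi$.** Fix $i_2\le2$ and $i_3\le J$. Give each trial the score

$$(L+1)^3A_{l_1,0}A_{l_2,i_2}A_{l_3,i_3}\;c^{-1}(1+c)^{l_1+l_2+l_3+1}\,\mathbb 1\{\text{success}\}.$$

Its modulus is at most $e^{CL}$. By Lemma 2, its conditional mean given the past would equal $[z_2^{i_2}z_3^{i_3}]\Phi$ if $\Phi_U$ had degree at most $L$ in each variable.

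When $r^L\le\rho/2$, Cauchy's estimates bound the Taylor remainder at every node by $C2^m(r^L/\rho)^{L+1}$. The bias is therefore at most $e^{C(m+L)}r^{L^2}$, whatever $U$ is. This is below $\xi/2$ if $L$ is a large enough constant multiple of $\sqrt{m+\log(1/\xi)}$. By the Azuma–Hoeffding inequality, the average of $e^{CL}\xi^{-2}\log(1/\delta)$ scores is within $\xi$ of the coefficient with probability $1-\delta$. A union bound covers the constantly many coefficients and words.

**Recovering the moments.** With $\omega$ and $\tau$ both empty, $\Phi(0,0)=\sigma(w^\top o-\log c)$. This gives $w^\top o$ to within $C\xi$, and hence the coefficients of each $\phi_\tau$ to within $C\xi$.

In general, let $e=w/\|w\|$, $t=\alpha_{\rm NH}r^m\|w\|z_2$ and $\Lambda(z_2)=W_w(o)\,W_\omega(o+z_2\alpha_{\rm NH}w)$. Then

$$[z_3^i]\Phi=\Lambda(z_2)\cdot[y^i]\phi_\tau\cdot\mathbb E_{a_\omega+te}\big[(w^\top(u^+-o))^i\big].$$

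The empty word $\tau$ gives $\Lambda$ to second order, and $\Lambda(0)\ge e^{-C(m+1)}$. For each $i$, choose the word $\tau$ whose estimated coefficient $[y^i]\phi_\tau$ is largest in modulus. By Lemma 3 we may divide, which gives the last factor and its first two derivatives in $t$.

Finally, Eq. (1) gives

$$x=e^\top(u^+-o)+e^\top\big(ro-(1-\beta)(a_\omega+te)\big),$$

and the second term is known from $w^\top o$. We thus obtain every input of Lemma 1 with error at most $e^{C(m+1)}\xi$. Taking $\xi=\epsilon e^{-C'(m+1)}$, for a large enough constant $C'$, proves the theorem. ∎

## Appendix C. Proofs of Thm. 2 and Cor. 1

**Anchors.** Choose an integer $P\ge d$ with $\vartheta=r^P\le1/3$. Let $K=2^D$, and consider words of length $PD$. For $0\le q<D$ and $1\le i\le d$, the letter $Pq+i-1$ places before the last one is either $w_i$ or $0$. All other letters are $0$. The $K^d$ resulting anchors form the product set

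$$\Big\{o+\sum_i\xi_iw_i:\ \xi_i\in\alpha_{\rm NH}r^{i-1}\,\Xi_D\Big\},\qquad \Xi_D=\Big\{\sum_{q<D}\varepsilon_q\vartheta^q:\ \varepsilon_q\in\{0,1\}\Big\}.$$

Apply Thm. 1 at each anchor and for each $w_i$, with accuracy $\zeta$. This estimates $o$, and the values of $h$ and $\bar v$ at the anchors, to within $C\zeta$. Project the estimate of $o$ onto $\frac{\beta}{1-r}\mathcal B$ to obtain $\hat o$, and choose $\hat u_0\in\mathcal B$ accordingly.

Let $\mathcal N\subset\mathcal B$ be the product set with $\hat o$ in place of $o$. Since $h$ and $\bar v$ are $C$-Lipschitz, our estimates $\tilde h$ and $\tilde v$ are also within $C\zeta$ on $\mathcal N$.

**Lemma 4.** *Let $\Delta(u)=\int e^{u^\top z}d\nu(z)$, where $\nu$ is a signed measure of total variation $O(1)$ supported in $2\mathcal B$. If $|\Delta|\le\zeta$ on $\mathcal N$, then $|\Delta|\le C^K(\zeta+1/K!)$ on $\mathcal D$.*

*Proof.* Use the coordinates $u=\hat o+\sum_i\xi_iw_i$. Both $\mathcal D$ and $\mathcal N$ lie in a polydisc of constant radius. On it, $\Delta$ is within $C^K/K!$ of its Taylor polynomial of degree less than $K$.

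Fix a point of $\Xi_D$. Exactly $2^{D-q-1}$ other points first differ from it in digit $q$, and they are at distance at least $\vartheta^q/2$. Since $\sum_qq2^{-q-1}\le1$, the product of its distances to all other points is at least $(\vartheta/2)^K$. Every Lagrange polynomial of the product set is therefore at most $C^K$ on the polydisc. Interpolating the Taylor polynomial on $\mathcal N$ gives the bound. ∎

**The fit.** Take a grid of mesh $\zeta$ in $\mathcal B$. Find nonnegative measures $\hat\mu_j$ on it, of total mass one, such that for all $a\in\mathcal N$,

$$|\hat Z_{\rm H}(a)-\tilde h(a)\hat Z(a)|\le C\zeta\hat Z(a),\qquad \|\nabla\hat Z(a)-\tilde v(a)\hat Z(a)\|_\infty\le C\zeta\hat Z(a).$$

These constraints are linear. They are satisfied by the true catalog rounded to the grid. If a measurement fails and the program is infeasible, output any model.

For any feasible solution, the functions

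$$\hat Z_{\rm H}Z-Z_{\rm H}\hat Z\qquad\text{and}\qquad Z\,\partial_i\hat Z-\hat Z\,\partial_iZ$$

are $O(\zeta)$ on $\mathcal N$ and have the form required by Lemma 4. They are thus at most $\zeta'=C^K(\zeta+1/K!)$ on $\mathcal B$.

On $\mathcal B$, the function $Z$ lies between $e^{-R^2}$ and $e^{R^2}$. So $\hat Z/Z$ has gradient $O(\zeta')$, and it equals 1 at the origin. This gives $|\hat Z-Z|=O(\zeta')$ on $\mathcal B$, and then $|\hat Z_j-Z_j|=O(\zeta')$ for both classes. A second application of Lemma 4 gives

$$\sup_{\mathcal D}|\hat Z_j-Z_j|\le C_1^K(\zeta+1/K!).$$

Let $K\ge2$ be the least power of two with $K!\ge2C_1^K/\epsilon$, and set $\zeta=\epsilon/(2C_1^K)$. Then $K=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. We made $dK^d$ calls to Thm. 1, with words of length $O(\log K)$ and failure probability $\delta/(dK^d)$ each. Their total cost is as stated. ∎

**Proof of Cor. 1.** By Cauchy's estimates, $\|\nabla\hat Z_j-\nabla Z_j\|\le C\epsilon$ on $\mathcal B$. The denominator in Eq. (2) is at least $\min_j\alpha_j$, so $\|\hat F-F\|\le C\epsilon$ uniformly in $\pi$ and $u\in\mathcal B$.

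The map $\hat F(\pi,\cdot)$ sends $\mathcal B$ continuously into itself, so it has a fixed point. Any such point $\hat u$ satisfies

$$\|\hat u-\bar u(\pi)\|\le C\epsilon+\kappa\|\hat u-\bar u(\pi)\|.$$

Both $q_0$ and $h$ are $C$-Lipschitz in $u$, uniformly in $\pi$, and $|\hat h-h|\le C\epsilon$. The bound follows. ∎

## Appendix D. Proof of Thm. 3

We may assume that $T$ is large. We use the two-constants theorem in the following form [13, Sec. 4.3].

> Let $X$ and $X'$ be compact subsets of a bounded planar domain, where $X$ has positive logarithmic capacity. There is $\theta>0$ such that $\sup_{X'}|g|\le(\sup_X|g|)^\theta$ for every $g$ that is holomorphic on the domain with $|g|\le1$.

On products of domains we apply it to one variable at a time. Discs have positive capacity. So does the Cantor set $\Xi_\infty$, as it has positive Hausdorff dimension.

**Lemma 5.** *There is $\gamma_1\in(0,\frac14]$ such that $T^{1/2+o(1)}$ rounds yield, with probability $1-1/T$, a fitted model that satisfies Thm. 2 with $\epsilon=T^{-1/4}$ and*

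$$\Big|\int\phi\,d(\mu_j-\hat\mu_j)\Big|\le CT^{-\gamma_1}\|\phi\| \tag{8}$$

*for both classes and all $\phi$ holomorphic on $\mathcal T$. Here $\|\phi\|$ is the supremum of $|\phi|$ over a fixed bounded part of $\mathcal T$.*

*Proof.* Let $\tau=w_1\cdots w_d$. Take the anchors of Appendix C with $D=\lfloor c_0\log T\rfloor$. For each of them, run the trials $0^l\,\omega\ast\tau$ and $0^l\,\omega\,\ast$. Extrapolate to $r^l=0$ as in Appendix B, and take the ratio. This estimates $\mathbb E_{a_\omega}[W_\tau(u^+)]$ to within $T^{-1/8}$ in $T^{1/4+o(1)}e^{CD}$ rounds. For small $c_0$, all anchors together need at most $T^{1/2}$ rounds.

Require the fitted model to reproduce these estimates at its own anchors, to within $CT^{-1/8}$. The new constraints are linear after multiplication by $\hat Z$, and the rounded true catalog satisfies them. The proof of Thm. 2 is therefore unaffected. Define

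$$\Delta=\Delta_{\rm H}+\Delta_{\rm NH},\qquad \Delta_j(a)=\int W_\tau(\Psi_j(a,v))\,e^{a^\top v}\,d(\mu_j-\hat\mu_j)(v).$$

Since $|\hat Z-Z|$ and $\|\hat o-o\|$ are $O(T^{-1/4})$, we have $\Delta=O(T^{-1/8})$ at these anchors.

Call a quantity *small* if it is $O(T^{-\gamma'})$ for some constant $\gamma'>0$. The anchors are $O(\vartheta^D)$-dense in the product set built from $\Xi_\infty$, and $\Delta$ is Lipschitz, so $\Delta$ is small on that set. It is also holomorphic and bounded on bounded parts of $\mathcal T$. By the two-constants theorem, it is small on a complex ball of fixed radius around $o$.

Now use the coordinates $y_i=w_i^\top(a-o)$. For bounded real numbers $b_{ij}$,

$$W_\tau(\Psi_j(a,v))=\prod_{i=1}^d\sigma\big(r^{i-1}(r_jy_i+\alpha_jw_i^\top v)+b_{ij}\big).$$

For $v\in\mathcal B$, the poles in $y_i$ lie on the horizontal segments

$$|\mathrm{Re}\,y_i|\le C,\qquad \mathrm{Im}\,y_i\in\frac{\pi(2\mathbb Z+1)}{r^{i-1}r_j}.$$

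The complement of the segments of both classes is connected. On products of compact subsets of these complements, $\Delta$ is bounded uniformly over catalogs. By the two-constants theorem, it is small on every fixed such product.

Let $j$ be the class with the larger $r_j$. Its lowest segment above the real axis lies strictly below those of the other class. In each coordinate, enclose this segment in a thin rectangle containing no other segment.

For each $v\in\mathcal B$, the $i$th factor of class $j$ has one simple pole inside the $i$th rectangle, with residue $1/(r^{i-1}r_j)$. Together these poles define a complex profile $a_j(v)=-(\alpha_j/r_j)v+\text{const}$. The other class has no poles inside the rectangles. For holomorphic $g$, the residue theorem gives

$$\frac1{(2\pi\mathrm i)^d}\oint g(a)\Delta(a)\,dy=\Big(\prod_i r^{i-1}r_j\Big)^{-1}\int g(a_j(v))\,e^{a_j(v)^\top v}\,d(\mu_j-\hat\mu_j)(v).$$

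Define $g$ by $g(a_j(v))=\phi(v)e^{-a_j(v)^\top v}$. If the rectangles are thin enough, their product is the image under $a_j$ of a bounded part of $\mathcal T$. So $g$ is holomorphic there and bounded by $C\|\phi\|$. As $\Delta$ is small on the contours, Eq. (8) holds for class $j$.

Applying Eq. (8) to the integrand of $\Delta_j$ shows that $\Delta_j$ is small at the anchors. Hence so is the term of the other class. Repeat the argument for that term alone. ∎

**Dependence on the initial profile.** Rescale rewards to $[0,1]$. Let $V_L(u,\Pi)$ be the expected total reward of a click policy $\Pi$ over $L$ rounds, starting from $u$. It suffices to consider deterministic policies. A *path* records all candidate sets and selections, including the organic ones.

Along a fixed path, the profile at time $t$ is affine in $u$, with slope at most $\bar r^{\,t}$, where $\bar r=\max_jr_j<1$. On $\mathcal T$, the logarithm of each selection probability has gradient of norm at most $5R$. Summing over $t$ gives

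$$|\mathbb P_u(\text{path})|\le e^{C\|u-u'\|}\,|\mathbb P_{u'}(\text{path})|\qquad\text{for }u,u'\in\mathcal T. \tag{9}$$

Taking $u'=\mathrm{Re}\,u$ shows that $V_L(\cdot,\Pi)$ is holomorphic on $\mathcal T$ and bounded by $CL$. In particular, it is $CL$-Lipschitz on $\mathbb R^d$. The same holds for the values $\hat V_L$ of the fitted model.

**Comparing the two models.** Consider one round from $u\in\mathcal B$ in each model, followed in both cases by the true continuation value $V_{L-1}$.

Clicks have equal probabilities in the two models and lead to profiles at distance at most $T^{-1/4}$. After a missing click, the continuation policy $\Pi'$ does not depend on the organic item, because that item is unobserved. The conditional value in the true model is therefore

$$\frac1{Z(u)}\sum_j\int e^{v^\top u}\big(\text{reward}_j+V_{L-1}(\Psi_j(u,v),\Pi')\big)\,d\mu_j(v).$$

The integrand is holomorphic on $\mathcal T$ with norm at most $CL$. By Lemma 5, replacing $\mu_j$, $Z$ and $u_0$ by their fitted versions changes the value by at most $CLT^{-\gamma_1}$. Induction on $L$ gives

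$$\sup_{u\in\mathcal B,\,\Pi}|V_L(u,\Pi)-\hat V_L(u,\Pi)|\le CL^2T^{-\gamma_1}. \tag{10}$$

**One policy is good from every profile.** Let $(u^*,\Pi^*)$ attain $\hat V^*_L=\max_{u\in\mathcal B,\Pi}\hat V_L(u,\Pi)$. We claim that

$$\hat V_L(u,\Pi^*)\ge\hat V^*_L-C\log L\qquad\text{for all }u\in\mathcal B. \tag{11}$$

Let $t_0=\lceil\log L/\log(1/\bar r)\rceil$. For a path of length $t_0$, let $u^*_{\rm path}$ be the profile it produces from $u^*$, and let $\Pi^*_{\rm path}$ be the continuation policy. Define the shortfall

$$Y=\hat V^*_{L-t_0}-\hat V_{L-t_0}(u^*_{\rm path},\Pi^*_{\rm path})\ge0.$$

Since rewards lie in $[0,1]$, we have $\hat V^*_{L-t_0}\le\hat V^*_L\le\hat V^*_{L-t_0}+t_0$. It follows that the mean of $Y$ over paths started at $u^*$ is at most $t_0$. By Eq. (9), its mean over paths started at $u$ is at most $Ct_0$.

A given path leads from $u$ and from $u^*$ to profiles at distance at most $2R/L$. This changes the continuation value by at most $C$. Eq. (11) follows.

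**The algorithm.** Explore as in Lemma 5. Then run $\Pi^*$ in blocks of $L=\lceil T^{\gamma_1/2}\rceil$ rounds, restarting it in each block.

Conditionally on the entire past, any click policy earns at most $\max_{u,\Pi}V_L(u,\Pi)$ in a block. By Eqs. (10) and (11), ours earns at least this amount minus $C(\log L+L^2T^{-\gamma_1})$. The rescaled regret is therefore at most

$$T^{1/2+o(1)}+L+CT\Big(\frac{\log L}L+LT^{-\gamma_1}\Big)\le CT^{1-\gamma_1/3}.\qquad∎$$

## Appendix E. Proof of Thm. 4

Take $d=1$, $u_0=u(0)=0$, $R=w>0$, and the single candidate set $\{0,w,-w\}$. For rational $|\theta|\le\frac12$, let the catalog $\Omega_\theta$ have the following proportions.

| Profile | $+w$ | $-w$ | $0$ |
|---|---|---|---|
| Harmful | $(1+\theta)/8$ | $(1-\theta)/8$ | $0$ |
| Non-harmful | $(1-\theta)/8$ | $(1+\theta)/8$ | $1/2$ |

Write $u=wx$ and $\eta=w^2$. The map $F$ has derivative $O(\eta)$, so it is a contraction for small $w$.

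**Distinguishing $\Omega_\theta$ from $\Omega_{-\theta}$.** Under full observation, the selection probabilities in the two catalogs have ratio $1+O(\theta)$ after any common history. Each round thus contributes $O(\theta^2)$ to the Kullback–Leibler divergence. By Pinsker's inequality, deciding between the catalogs with probability $3/4$ takes $\Omega(\theta^{-2})$ rounds.

If $\alpha_{\rm H}=\alpha_{\rm NH}$, the two catalogs differ only in labels that do not affect the dynamics. The clicks then have the same law in both, under every algorithm.

It remains to show that each task decides between the catalogs when $\theta$ is a large enough multiple of $\epsilon$. For estimation, this follows from $h_\theta(u)-h_{-\theta}(u)=\theta\tanh(wu/2)$.

**Near-optimal policies.** Let $c=k=\lambda=1$ and $\alpha_{\rm H}\le\alpha_{\rm NH}$. A policy shows $w$, $-w$, $0$ or nothing, with probabilities $\pi_+,\pi_-,\pi_0,\pi_\emptyset$. Put

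$$b=\pi_+-\pi_-,\qquad q=\frac{1+\pi_\emptyset}2,\qquad B=\beta+\alpha_{\rm NH}+\frac q4(\alpha_{\rm H}-\alpha_{\rm NH})>0 .$$

We have $q_0=q-\eta bx/4+O(\eta^2)$ and $h=(1+\theta\eta x)/4+O(\eta^2)$. By Eq. (2), the stationary profile is $x=x_0+O(\eta)$, where

$$x_0=\frac{\alpha_{\rm NH}b/2+q\theta(\alpha_{\rm H}-\alpha_{\rm NH})/4}B .$$

Consequently,

$$f_\theta(\pi)=1-\frac{5q}4+\eta x_0\Big(\frac{5b}{16}-\frac{q\theta}4\Big)+O(\eta^2).$$

By the implicit function theorem, $f$ is smooth in $(\eta,\theta,\pi)$, so this expansion may be differentiated in $\theta$. At $\theta=0$ we obtain

$$f_0=1-\frac{5q}4+\frac{5\eta\alpha_{\rm NH}b^2}{32B}+O(\eta^2),\qquad \partial_\theta f=-\frac{\eta qb}B\Big(\frac{\alpha_{\rm NH}}8+\frac{5(\alpha_{\rm NH}-\alpha_{\rm H})}{64}\Big)+O(\eta^2).$$

Fix a small $\eta$. Every maximizer of $f_0$ has $\pi_\emptyset=O(\eta)$ and $b^2\ge1-O(\eta)$, so it has $|b|>\frac12$. On the set $|b|\ge\frac12$, the derivative $\partial_\theta f$ is bounded away from zero and has the sign of $-b$.

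Now let $\theta>0$ be small. By symmetry, $f_0$ has a maximizer with $b<-\frac12$. Hence $\max f_\theta\ge\max f_0+c_1\theta$ for some $c_1>0$.

In contrast, every policy with $b\ge0$ has $f_\theta\le\max f_0$. For $b\ge\frac12$, this follows from the sign of the derivative. For $0\le b\le\frac12$, it holds because $f_0$ is bounded away from its maximum on that compact set.

So every policy that is less than $c_1\theta$ from optimal has $b<0$ in $\Omega_\theta$. By symmetry, every such policy has $b>0$ in $\Omega_{-\theta}$. An $\epsilon$-optimal policy therefore decides between the two catalogs whenever $\theta>\epsilon/c_1$. ∎
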